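\documentclass[11pt,a4paper]{article}
\usepackage{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[parfill]{parskip}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{algorithms}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{notation}[theorem]{Notation}
\numberwithin{equation}{section}

\newcommand{\ba}{\mathbf a}
\newcommand{\be}{\mathbf e}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cN}{\mathcal N}
\newcommand{\wT}{\widetilde T}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title{\textbf{Multigrid solvers for isogeometric discretizations of arbitrarily thin shells without planar points}}
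\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct a multigrid method for the linear Kirchhoff--Love shell, discretized in the standard way of Isogeometric Analysis with splines of degree $p\ge2$ and maximum smoothness on a quasi-uniform grid. The midsurface is any smooth patch without planar points, and its Gaussian curvature may change sign. The grid size $h$ may be much larger than the width $\sqrt t$ of the edge layers, where $t$ is the thickness. The method rests on a sharp lower bound for membrane locking. We prove that its convergence rate is bounded independently of $h$, $t$, the number of levels and a zero-order term, provided that $t\ge h^p$ or that the shell has no inextensional displacements. In the remaining case, the preconditioned conjugate gradient method needs at most $O(\log(2/t))$ additional steps. For $N$ unknowns, a cycle costs $O(N)$ operations. So does the setup for quadratic and cubic splines and, with fast matrix multiplication, for all degrees up to seven. The constants depend on $p$ and on the shell.
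\end{abstract}

\section{Introduction}

This paper is about multigrid methods for thin shells in Isogeometric Analysis (IgA). Our model problem is the linear Kirchhoff--Love, or Koiter, shell. Given a midsurface, a thickness $t\in(0,1]$, a parameter $\beta\ge0$ and a load $\mathbf f$, we look for the displacement $\bu$ that minimizes
\begin{equation}\label{eq:energy}
 \frac12\int\Big(\beta|\bu|^2+\mathbb C\gamma(\bu):\gamma(\bu)+\frac{t^2}{12}\,\mathbb C\rho(\bu):\rho(\bu)\Big)\,ds-\int\mathbf f\cdot\bu\,ds
\end{equation}
subject to boundary conditions. Here, $\gamma$ is the membrane strain, $\rho$ is the bending strain and $\mathbb C$ is the elasticity tensor, cf.~\cite{Ciarlet}. The zero-order term models an elastic support or an implicit time step. Since $\rho$ contains second derivatives, the problem is a principal application of smooth splines, see~\cite{Kiendl,Benzaken}.

If the midsurface is flat, the normal displacement solves a biharmonic problem with a zero-order term, and the thickness only rescales $\beta$. For this problem with simply supported edges, Sogn and Takacs~\cite{ST} proved the multigrid convergence rate $1-1/(CL)$ on $L$ levels, with $C$ independent of $\beta$ and of the spline degree. They used the regularity-free theory of~\cite{BPWX}, which asks for operators into the coarse spaces that approximate well and are stable in the energy norm.

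On a curved midsurface, this stability is lost as $t\to0$. Displacements of low energy are almost inextensional, that is, $\gamma(\bu)\approx0$, and spline spaces on coarse grids do not retain this property. This is membrane locking. It has been analyzed for cylinders in~\cite{Pitkaranta}, and it is shown in~\cite{Choi} that conforming piecewise polynomial schemes lock on suitably chosen surfaces. A second difficulty is that the system $\gamma(\bu)=0$ is elliptic, parabolic or hyperbolic according to the sign of the Gaussian curvature. On a general shell, it changes type.

Thickness-robust solvers are known for Reissner--Mindlin plates, see~\cite{AFW,SS}. Multilevel and domain decomposition methods for shells have been developed in~\cite{Thess,LMV,Green,Gee}, among others. We are not aware of a published method for general shells that has linear cost and a proven convergence rate independent of the thickness. Nested dissection~\cite{George} is insensitive to the thickness, but with ordinary elimination it needs $O(N^{3/2})$ operations for $N$ unknowns. The most difficult case is a grid size $h$ much larger than the width $\sqrt t$ of the edge layers. Then the bending term is too weak to make the problem uniformly elliptic on any scale that the grid represents.

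In this paper, we obtain the missing control from locking itself. For splines of degree $p$ and maximum smoothness on a quasi-uniform grid, and for every smooth shell without planar points, we prove that all discrete displacements satisfy
\begin{equation}\label{eq:introlock}
 h^p\|\bu\|_{H^p}\le c\,\big(\|\gamma(\bu)\|_{L^2}+h^p\|\bu\|_{L^2}\big).
\end{equation}
So, the discrete problem carries an isotropic stiffness of order $2p$, whatever the type of the surface and the orientation of the grid. We use this stiffness to build a multigrid method whose spaces and transfer operators do not depend on $t$ or $\beta$. Under the assumptions just stated, and for any combination of clamped, hinged and free edges that excludes rigid motions, we show the following.
\begin{itemize}
\item The convergence rate is bounded independently of $h$, $t$ and $\beta$ if $t\ge h^p$, or if the shell has no inextensional displacements. Otherwise, a bounded number of eigenvalues of the preconditioned matrix may be small. This costs the conjugate gradient method $O(\log(2/t))$ further steps (Corollary~\ref{cor:main}).
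\item A cycle costs $O(N)$ operations for every fixed $p$. The setup costs $O(N)$ operations for $p=2,3$ with ordinary elimination, and for $p\le7$ with fast matrix multiplication. For the other degrees, its exponent is still smaller than that of nested dissection (Theorem~\ref{thm:cost}).
\end{itemize}
In contrast to~\cite{ST}, our constants depend on the spline degree.

The idea is that, because of~\eqref{eq:introlock}, an oscillation of wavelength $\delta$ can be cut off at distance $\delta^{p+1}/h^p$ without a large increase of its energy. Overlapping blocks of this diameter therefore make a robust smoother. To get by with smaller blocks, we increase the stiffness from level to level and compensate for this by a polynomial cycle. The coarse spaces have a higher degree and are graded towards the boundary, so that they add no locking of their own.

Several of our tools are classical. The cycle is of the type introduced by Axelsson and Vassilevski~\cite{AV}, see also~\cite{NHH}. The first coarse space is an auxiliary space in the sense of~\cite{Xu}, and a level-dependent thickness parameter appears for plates in~\cite{SS}. The proofs use commutator estimates for mollifiers in the spirit of Friedrichs~\cite{Friedrichs}, the superapproximation argument of~\cite{NS}, and the coercivity theorem of Aronszajn and Smith~\cite{Smith}.

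Section~\ref{sec:model} introduces the shell problem and its discretization. Section~\ref{sec:mg} describes the solver and gives an abstract convergence estimate. The locking estimate and the approximation properties are proved in Section~\ref{sec:approx}. In Section~\ref{sec:smooth}, we analyze the smoothers and derive the convergence results. Section~\ref{sec:cost} counts the operations.

\section{Model problem and its discretization}\label{sec:model}

\subsection{The shell model problem}

Let $\Omega=(0,1)^2$. We write $\|\cdot\|_{k,D}$ and $|\cdot|_{k,D}$ for the norm and the seminorm of $H^k(D)$, and omit $D$ if it is $\Omega$ or $(0,1)$. The midsurface is parameterized by an injective geometry function $\mathbf G\in C^\infty(\overline\Omega)^3$ whose derivatives $\ba_1:=\partial_1\mathbf G$ and $\ba_2:=\partial_2\mathbf G$ are linearly independent on $\overline\Omega$. Let $\ba_3$ be the unit normal and let $\ba^1,\ba^2,\ba^3=\ba_3$ be the dual basis. For $\alpha,\sigma,\mu\in\{1,2\}$, we set
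\[
 \Gamma^\mu_{\alpha\sigma}:=\ba^\mu\cdot\partial_\alpha\ba_\sigma,\qquad
 b_{\alpha\sigma}:=\ba_3\cdot\partial_\alpha\ba_\sigma=-\partial_\alpha\ba_3\cdot\ba_\sigma .
\]
Throughout the paper, we assume that there are no planar points:
\begin{equation}\label{eq:noplanar}
 (b_{11},b_{12},b_{22})\ne(0,0,0)\quad\text{everywhere on }\overline\Omega .
\end{equation}
This admits patches of cylinders, cones, spheres, saddles and tori. Since a planar point is defined by three equations in two variables, it also admits generic surfaces.

The covariant components of a field $\bu:\Omega\to\mathbb R^3$ are $u_i:=\bu\cdot\ba_i$, so $\bu=\sum_iu_i\ba^i$. We write $u_\parallel:=(u_1,u_2)$, and $\nabla^su_\parallel$ for its symmetric gradient. The strains are
\begin{equation}\label{eq:gamma}
\begin{aligned}
 \gamma(\bu)&:=\nabla^su_\parallel-g(\bu),\qquad
 g_{\alpha\sigma}(\bu):=\sum_\mu\Gamma^\mu_{\alpha\sigma}u_\mu+b_{\alpha\sigma}u_3,\\
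 \rho_{\alpha\sigma}(\bu)&:=\Big(\partial_\alpha\partial_\sigma\bu-\sum_\mu\Gamma^\mu_{\alpha\sigma}\partial_\mu\bu\Big)\cdot\ba_3 .
\end{aligned}
\end{equation}
Note that $\rho(\bu)-\nabla^2u_3$ involves derivatives of order at most one.

Each edge of $\Omega$ is free, hinged ($\bu=0$) or clamped ($\bu=\partial_n\bu=0$, which fixes two rows of control points). We assume that one edge is clamped, or that the image of the hinged edges is not contained in a straight line. Let $V$ be the subspace of $H^2(\Omega)^3$ with these conditions. We call a scalar function on $\Omega$, on a subrectangle or on a coordinate line \emph{admissible} if it satisfies the same conditions wherever its domain meets the respective edges. Admissibility is preserved under multiplication by smooth functions. So, a field belongs to $V$ if and only if its covariant components are admissible functions in $H^2(\Omega)$.

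The tensor $\mathbb C$ is assumed to be symmetric, bounded and uniformly positive definite on symmetric matrices. Let $a(\cdot,\cdot)$ be the symmetric bilinear form for which $\|\bu\|_\cA^2:=a(\bu,\bu)$ is the first integral in~\eqref{eq:energy}. Korn's inequality on a surface and the rigid displacement lemma, see~\cite[Section~2.6]{Ciarlet}, give
\[
 \|u_\parallel\|_1+\|u_3\|_2\le c\,(\|\gamma(\bu)\|_0+\|\rho(\bu)\|_0)\quad\forall\,\bu\in V.
\]
With $\|\bu\|_\cB:=t\,(\|u_\parallel\|_1+\|u_3\|_2)+\beta^{1/2}\|\bu\|_0$, it follows that
\begin{equation}\label{eq:equiv}
 c^{-1}\|\bu\|_\cA\le\|\gamma(\bu)\|_0+\|\bu\|_\cB\le c\,\|\bu\|_\cA\quad\forall\,\bu\in V,
\end{equation}
uniformly in $t\in(0,1]$ and $\beta\ge0$. Moreover, \eqref{eq:gamma} shows that on every subdomain $D$,
\begin{equation}\label{eq:gammabound}
 \|\gamma(\bu)\|_{0,D}\le c\,(\|u_\parallel\|_{1,D}+\|u_3\|_{0,D}).
\end{equation}
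The shell is called \emph{inhibited} if $\bu\in V$ and $\gamma(\bu)=0$ imply $\bu=0$.

\subsection{Discretization}

Consider a tensor-product grid on $\Omega$ whose knot spans have lengths between $h/c_q$ and $h\le1$. Let $B_m$ be the tensor-product B-splines of degree $p\ge2$ and smoothness $C^{p-1}$ for the associated open knot vectors. Let $w\in C^\infty(\overline\Omega)$ be a fixed positive weight function. We define
\[
 V_h:=\Big\{w^{-1}\sum_m\mathbf c_mB_m:\ \mathbf c_m\in\mathbb R^3\Big\}\subset V,\qquad N:=\dim V_h,
\]
where the sum runs over the admissible B-splines. If $\mathbf G$ is a rational B\'ezier patch of degree at most $p$ with denominator $w$, this is the usual isoparametric NURBS space for the Cartesian displacement, cf.~\cite{Kiendl}. The Galerkin method leads to a linear system
\begin{equation}\label{eq:system}
 \cA\,\underline u=\underline f
\end{equation}
with a symmetric positive definite matrix. From now on, we identify discrete functions with their coefficient vectors.

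\begin{notation}
The letter $c$ stands for positive constants that may depend on $\mathbf G$, $w$, $\mathbb C$, the boundary conditions, $p$, $c_q$ and the coarsening factor $K$ introduced below. They depend neither on $t$ and $\beta$, nor on the grid or the level. Inequalities between symmetric matrices refer to their quadratic forms, and $\|v\|_M^2:=(Mv,v)$.
\end{notation}

For an element $T$ of a spline space, $\wT$ is the union of the supports of all B-splines that do not vanish on $T$. We will use the Bramble--Hilbert lemma with boundary conditions. If $D$ is an interval or a rectangle of bounded aspect ratio and $v\in H^k(D)$ is admissible, then there is an admissible polynomial $z$ of total degree less than $k$ with
\begin{equation}\label{eq:BH}
 |v-z|_{j,D}\le c\,(\operatorname{diam}D)^{k-j}|v|_{k,D},\qquad0\le j\le k.
\end{equation}
This follows by scaling from the Peetre--Tartar lemma~\cite[Theorem~I.2.1]{GR}, applied to the closed subspace of admissible functions. For $k=0$, and for $k=1$ in the presence of a boundary condition, one takes $z=0$.

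For each $m$, fix an element in the support of $B_m$. Interpolate a continuous function $v$ at the $(p+1)^2$ Gauss points of this element, and let $\Lambda_m(v)$ be the coefficient of $B_m$ in the B-spline expansion of the resulting polynomial. Summing over the admissible B-splines, we set
\[
 \Pi v:=w^{-1}\sum_m\Lambda_m(wv)B_m .
\]
On $T$, this operator reproduces $z/w$ for every polynomial $z$ of degree at most $p$ that is admissible on $\wT$. So, \eqref{eq:BH} and the embedding of $H^2$ into the continuous functions give
\begin{equation}\label{eq:Pi}
 \|v-\Pi v\|_{j,T}\le c\,h^{k-j}\|v\|_{k,\wT},\qquad0\le j\le2\le k\le p+1,
\end{equation}
for admissible $v\in H^k(\wT)$. On vector fields, $\Pi$ acts on the \emph{Cartesian} components, and thus maps into $V_h$.

\section{The multigrid solver}\label{sec:mg}

\subsection{The grid hierarchy}

The only free parameter of the method is the coarsening factor $K\in\{2,4,8,\ldots\}$. For $p\le3$, the choice $K=2$ will be sufficient. We set
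\[
 \nu:=K^2-1,\qquad\lambda:=\nu-\tfrac12,\qquad\vartheta:=\tfrac{21}{20},\qquad
 \Theta:=\vartheta^{p+1}K^p/\lambda ,
\]
and let $q$ be the smallest integer with $\vartheta^{q-p}\ge K^{p+1}$. Then $\Theta>\vartheta$ and $q\ge p+3$. Let $h_0$ be the integer power of two with $h\le h_0<2h$. For $\ell\ge0$, we define
\[
 h_\ell:=K^\ell h_0,\qquad\delta_\ell:=\vartheta^\ell h_\ell,\qquad
 r_\ell:=\lceil\Theta^\ell\rceil h_\ell,\qquad\varepsilon_\ell:=\lambda^\ell h_0^p .
\]
On level $\ell$, these are the grid size, the wavelength to be treated, the block size of the smoother and the weight of the added stiffness. Note that the levels are numbered from fine to coarse. The definitions give
\begin{equation}\label{eq:scales}
 h_\ell\le\delta_\ell\le r_\ell,\qquad2r_\ell\le r_{\ell+1}\le c\,r_\ell,\qquad
 \delta_\ell^{p+1}\le\varepsilon_\ell\,r_\ell .
\end{equation}
Let $L$ be the largest $\ell\ge1$ with $r_\ell\le1/4$, and $L:=0$ if there is none. Then $c^{-1}\le r_L\le1$.

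Let $d(x):=\min\{x,1-x\}$. For $1\le\ell\le L$, we divide $[0,1]$ into the zones
\[
 Z_0:=\{d\le r_1\},\qquad Z_i:=\{r_i\le d\le r_{i+1}\}\quad(0<i<\ell),\qquad Z_\ell:=\{d\ge r_\ell\}.
\]
For $\ell=0$, the only zone is $Z_0:=[0,1]$. The grid on level $\ell$ is uniform with size $h_i$ on $Z_i$. These grids are nested, and the lengths of adjacent elements differ at most by the factor $K$. Let $S_\ell$ be the span of the admissible B-splines of degree $q$ and smoothness $C^{q-1}$ on this grid. The boundary conditions may differ between the two directions, which we do not indicate in the notation. The coarse spaces are
\[
 W_\ell:=\Big\{\sum_{i=1}^3y_i\ba^i:\ y_i\in S_\ell\otimes S_\ell\Big\},\qquad
 V\supset W_0\supset W_1\supset\cdots\supset W_L .
\]
On $W_\ell$, we use the symmetric positive definite matrix $\cA_\ell$ given by
\begin{equation}\label{eq:Al}
 \|\by\|_{\cA_\ell}^2:=\|\Pi\by\|_\cA^2+\varepsilon_\ell^2\|\by\|_\cN^2,\qquad
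 \|\by\|_\cN^2:=\|y_\parallel\|_{p+1}^2+\|y_3\|_p^2 .
\end{equation}
The original problem is level $-1$, so $W_{-1}:=V_h$ and $\cA_{-1}:=\cA$. The prolongation $P_\ell:W_{\ell+1}\to W_\ell$ is $\Pi$ for $\ell=-1$ and the canonical embedding for $\ell\ge0$. Since $\varepsilon_\ell$ is increasing, we have
\begin{equation}\label{eq:mono}
 P_\ell^T\cA_\ell P_\ell\le\cA_{\ell+1},\qquad-1\le\ell<L.
\end{equation}

\subsection{The multigrid framework}

For $-1\le\ell<L$, let $D_\ell$ be a symmetric matrix with $\cA_\ell\le D_\ell$. Its inverse is the smoother, which we specify in Section~\ref{sec:smooth}. With the Chebyshev polynomial $T_\nu$, we define
\[
 \chi(x):=(1-\nu^{-2})\,\frac{1-T_\nu(1-2x)}2+\nu^{-2}x .
\]
This polynomial has degree $\nu$ and satisfies $\chi(0)=0$, $\chi'(0)\ge\nu^2-1$ and $0<\chi\le1$ on $(0,1]$. The function $1/\chi(x)-1/(\chi'(0)x)$ extends continuously to $[0,1]$. Therefore,
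\begin{equation}\label{eq:chi}
 1\le\frac1{\chi(x)}\le\frac1{(\nu^2-1)\,x}+c\qquad\text{for }0<x\le1 .
\end{equation}

\begin{algorithms}\label{algo}
Set $E_L:=\cA_L^{-1}$. For $-1\le\ell<L$, one cycle maps a right-hand side $f$ to the vector $E_\ell f:=x$ computed as follows.
\begin{itemize}
\item Pre-smoothing: $x:=D_\ell^{-1}f$.
\item Coarse-grid correction: $x:=x+P_\ell C_{\ell+1}P_\ell^T(f-\cA_\ell x)$, where
\[
 C_{\ell+1}:=\chi(E_{\ell+1}\cA_{\ell+1})\,\cA_{\ell+1}^{-1}.
\]
\item Post-smoothing: $x:=x+D_\ell^{-1}(f-\cA_\ell x)$.
\end{itemize}
\end{algorithms}

Because $\chi(0)=0$, the inverse in $C_{\ell+1}$ cancels, and Horner's scheme applies $C_{\ell+1}$ with $\nu$ cycles on level $\ell+1$. We write $E:=E_{-1}$. The multigrid iteration for~\eqref{eq:system} is $\underline u\mapsto\underline u+E(\underline f-\cA\underline u)$.

\subsection{Abstract convergence framework}

The next estimate involves the same two quantities as the theory of~\cite{BPWX}, namely the energies of the coarse approximations and their differences. The polynomial provides geometrically decreasing weights for them. The two-level inequality in the proof is standard, cf.~\cite{XZ}.

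\begin{theorem}\label{thm:abstract}
The matrix $E$ is symmetric positive definite and $\cA\le E^{-1}$. For any choice of $v_\ell\in W_\ell$, $-1\le\ell\le L$, we have
\[
 \|v_{-1}\|_{E^{-1}}^2\le c\sum_{\ell=0}^L(\nu^2-1)^{-\ell}
 \Big(\|v_{\ell-1}-P_{\ell-1}v_\ell\|_{D_{\ell-1}}^2+\|v_\ell\|_{\cA_\ell}^2\Big).
\]
\end{theorem}

\begin{proof}
Assume that $E_{\ell+1}$ is symmetric with $0<E_{\ell+1}\le\cA_{\ell+1}^{-1}$, which holds for $\ell+1=L$. Then the spectrum of $E_{\ell+1}\cA_{\ell+1}$ lies in $(0,1]$. By~\eqref{eq:chi}, the symmetric matrix $C:=C_{\ell+1}$ satisfies
\begin{equation}\label{eq:C}
 \cA_{\ell+1}\le C^{-1}\le(\nu^2-1)^{-1}E_{\ell+1}^{-1}+c\,\cA_{\ell+1}.
\end{equation}
Write $A$, $D$, $P$ for $\cA_\ell$, $D_\ell$, $P_\ell$, and let $J:=I-D^{-1}A$. From~\eqref{eq:C} and~\eqref{eq:mono}, we get $PCP^T\le A^{-1}$. So, $I-E_\ell A=J(I-PCP^TA)J$ is self-adjoint and nonnegative in the $A$-inner product, which means that $E_\ell\le A^{-1}$. Moreover,
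\[
 E_\ell=2D^{-1}-D^{-1}AD^{-1}+JPCP^TJ^T\ge D^{-1}+JPCP^TJ^T>0 .
\]
By induction, this proves the first statement.

Let $s:=v_\ell-JPv_{\ell+1}$. For every $f$, the Cauchy--Schwarz inequality gives
\[
 (v_\ell,f)=(s,f)+(v_{\ell+1},P^TJ^Tf)\le\big(\|s\|_D^2+\|v_{\ell+1}\|_{C^{-1}}^2\big)^{1/2}\|f\|_{E_\ell}.
\]
We have $s=v_\ell-Pv_{\ell+1}+D^{-1}APv_{\ell+1}$ and
$\|D^{-1}APv_{\ell+1}\|_D\le\|Pv_{\ell+1}\|_A\le\|v_{\ell+1}\|_{\cA_{\ell+1}}$. Together with~\eqref{eq:C}, this yields
\[
 \|v_\ell\|_{E_\ell^{-1}}^2\le2\|v_\ell-Pv_{\ell+1}\|_D^2+c\,\|v_{\ell+1}\|_{\cA_{\ell+1}}^2
 +(\nu^2-1)^{-1}\|v_{\ell+1}\|_{E_{\ell+1}^{-1}}^2 .
\]
The last term carries no generic constant. Applying this inequality successively for $\ell=-1,\ldots,L-1$ proves the second statement.
\end{proof}

\section{Locking and approximation error estimates}\label{sec:approx}

\subsection{A lower bound for the membrane energy}

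We use the following result of Aronszajn and Smith, which holds on bounded Lipschitz domains.

\begin{theorem}\label{thm:AS}
Let $\mathcal P_1,\ldots,\mathcal P_n$ be homogeneous linear differential operators of order $p$ with coefficients in $C(\overline\Omega)$. Assume that, for each $x\in\overline\Omega$, their symbols have no common complex zero $\xi\ne0$. Then there is a constant $C$ with
\[
 \|v\|_p\le C\Big(\sum_{j=1}^n\|\mathcal P_jv\|_0+\|v\|_0\Big)\quad\forall\,v\in H^p(\Omega).
\]
\end{theorem}

See~\cite{Smith} and~\cite[Section~11]{Agmon}. The next theorem is the only place where~\eqref{eq:noplanar} enters.

\begin{theorem}\label{thm:lock}
All $\bu\in V_h$ satisfy
\[
 h^p\|\bu\|_p\le c\,\big(\|\gamma(\bu)\|_0+h^p\|\bu\|_0\big).
\]
\end{theorem}

\begin{proof}
Write $\gamma=\gamma(\bu)$ and $e:=\nabla^su_\parallel=\gamma+g(\bu)$. Because of the maximum smoothness, we have $\bu\in H^p(\Omega)^3$.

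\emph{Step 1: an inverse estimate.} On an element $T$, the field $w\bu$ is a polynomial of total degree at most $2p$. Hence $|\gamma|_{3p,T}\le c\|w\bu\|_{2p,T}\le ch^{-2p}\|\bu\|_{0,T}$. The scaled interpolation inequality $h^j|\gamma|_{j,T}\le c(\|\gamma\|_{0,T}+h^{3p}|\gamma|_{3p,T})$ for $j\le p$ gives
\begin{equation}\label{eq:invgamma}
 \|\gamma\|_{p,T}\le c\,\big(h^{-p}\|\gamma\|_{0,T}+\|\bu\|_{0,T}\big).
\end{equation}

\emph{Step 2: differential equations for $u_3$.} We write $f_1\equiv f_2$ if, inside each element, $f_1-f_2$ is a linear combination of derivatives of $\gamma$ of order at most $p$ and derivatives of $u_1,u_2,u_3$ of order at most $p-1$, with smooth coefficients determined by $\mathbf G$, $w$ and $p$. The identity
\begin{equation}\label{eq:second}
 \partial_\alpha\partial_\sigma u_\mu=\partial_\alpha e_{\mu\sigma}+\partial_\sigma e_{\mu\alpha}-\partial_\mu e_{\alpha\sigma}
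\end{equation}
and $p\ge2$ show that every derivative $\partial^\kappa$ of order $|\kappa|=p$ satisfies
\begin{equation}\label{eq:lot}
 \partial^\kappa u_\parallel\equiv0,\qquad\text{and consequently}\qquad
 \partial^\kappa e_{\alpha\sigma}\equiv b_{\alpha\sigma}\partial^\kappa u_3 .
\end{equation}
Using~\eqref{eq:second} once more, we obtain
\begin{equation}\label{eq:top1}
 \partial_1^{p+1}u_1\equiv b_{11}\partial_1^pu_3,\qquad
 \partial_1^{p+1}u_2\equiv2b_{12}\partial_1^pu_3-b_{11}\partial_1^{p-1}\partial_2u_3 .
\end{equation}
On the other hand, $\partial_1^{p+1}(w\bu)=0$ inside each element. We insert $\bu=\sum_iu_i\ba^i$, apply the Leibniz rule and multiply by $w^{-1}\ba_\alpha$. Since $\ba_\alpha\cdot\ba_3=0$ and $\ba_\alpha\cdot\partial_1\ba_3=-b_{1\alpha}$, this gives
\begin{equation}\label{eq:top2}
 \partial_1^{p+1}u_\alpha\equiv(p+1)\,b_{1\alpha}\partial_1^pu_3,\qquad\alpha=1,2.
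\end{equation}
A comparison of~\eqref{eq:top1} and~\eqref{eq:top2} yields the first two of the relations
\begin{align*}
 \mathcal P_1u_3&:=b_{11}\partial_1^pu_3\equiv0,\\
 \mathcal P_2u_3&:=(p-1)\,b_{12}\partial_1^pu_3+b_{11}\partial_1^{p-1}\partial_2u_3\equiv0,\\
 \mathcal P_3u_3&:=b_{22}\partial_1^pu_3-2b_{12}\partial_1^{p-1}\partial_2u_3+b_{11}\partial_1^{p-2}\partial_2^2u_3\equiv0 .
\end{align*}
The third one follows from~\eqref{eq:lot} by applying $\partial_1^{p-2}$ to the compatibility condition $\partial_1^2e_{22}-2\partial_1\partial_2e_{12}+\partial_2^2e_{11}=0$. Exchanging the indices $1$ and $2$, we get three more operators $\mathcal P_4,\mathcal P_5,\mathcal P_6$ with $\mathcal P_ju_3\equiv0$.

\emph{Step 3: coercivity.} Suppose that, at some point of $\overline\Omega$, the six symbols vanish at a complex vector $\xi$ with $\xi_1\ne0$. Then $\mathcal P_1$ gives $b_{11}=0$, next $\mathcal P_2$ gives $b_{12}=0$, and finally $\mathcal P_3$ gives $b_{22}=0$. This contradicts~\eqref{eq:noplanar}. The case $\xi_2\ne0$ is symmetric. So, Theorem~\ref{thm:AS} applies to $u_3$. Together with~\eqref{eq:lot} for $u_\parallel$ and with~\eqref{eq:invgamma}, it shows that
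\[
 \|\bu\|_p\le c\Big(\sum_T\|\gamma\|_{p,T}^2\Big)^{1/2}+c\,\|\bu\|_{p-1}
 \le c\,h^{-p}\|\gamma\|_0+c\,\|\bu\|_{p-1}.
\]
We absorb the last term by means of $\|\bu\|_{p-1}\le\eta\|\bu\|_p+C_\eta\|\bu\|_0$ with a small $\eta>0$.
\end{proof}

\begin{corollary}
\end{corollary}
\begin{corollary}\label{cor:lock}
There are an integer $n_0\le c$ and a subspace $V_h'\subset V_h$ of codimension at most $n_0$ such that
\[
 h^p\|\bu\|_0\le c\,\|\gamma(\bu)\|_0\quad\forall\,\bu\in V_h' .
\]
If the shell is inhibited, one can take $V_h'=V_h$.
\end{corollary}

\begin{proof}
Divide $\Omega$ into $k^2$ equal squares, and let $V_h'$ consist of the fields with mean value zero on each of them. The Poincar\'e inequality gives $\|\bu\|_0\le k^{-1}\|\bu\|_p$ on $V_h'$. For a fixed, sufficiently large $k$, the last term in Theorem~\ref{thm:lock} can thus be absorbed. This proves the first claim with $n_0=3k^2$.

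If the second claim were false, there would be grids of sizes $h^{(j)}\le1$ and discrete fields $\bu^{(j)}$ with $\|\bu^{(j)}\|_0=1$ and $(h^{(j)})^{-p}\|\gamma(\bu^{(j)})\|_0\to0$. By Theorem~\ref{thm:lock}, they are bounded in $H^p$. A subsequence converges weakly in $H^2$ and strongly in $H^1$ to some $\bu\in V$ with $\|\bu\|_0=1$ and $\gamma(\bu)=0$. So, the shell is not inhibited.
\end{proof}

\begin{remark}\label{rem:sharp}
The exponent $p$ is sharp. Let $\beta=0$, and let $\mu_k$ be the $k$-th smallest eigenvalue of $a(\cdot,\cdot)$ on $V_h$ with respect to the $L^2$-product. Corollary~\ref{cor:lock} and~\eqref{eq:equiv} give $\mu_k\ge c^{-1}(t^2+h^{2p})$ for $k>n_0$. Suppose that $V$ contains $k$ linearly independent smooth fields with $\gamma=0$. Applying $\Pi$ to them and using~\eqref{eq:Pi}, we get $\mu_k\le C_k(t^2+h^{2p})$ for small $h$. The corresponding eigenvalue of the continuous problem is at most $C_kt^2$. So, for such shells, locking sets in precisely when $t$ falls below the order $h^p$.
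\end{remark}

\subsection{Error and commutator estimates for the univariate case}

We define a projector $I_\ell:L^2(0,1)\to S_\ell$ in the same way as $\Pi$, but without weight and with the $L^2$-projection onto polynomials of degree $q$ in place of interpolation. Since the grids are locally quasi-uniform, we have $|I_\ell v|_{j,T}\le c|T|^{-j}\|v\|_{0,\wT}$. With~\eqref{eq:BH}, this gives
\begin{equation}\label{eq:I}
 |v-I_\ell v|_{j,T}\le c\,|T|^{k-j}|v|_{k,\wT},\qquad0\le j\le k\le q+1,
\end{equation}
for admissible $v$.

We combine $I_\ell$ with a mollifier whose radius grows with the distance from the boundary. Choose $\varphi\in C_0^\infty(-\frac12,\frac12)$ with $\int\varphi=1$ and $\int s^j\varphi(s)\,ds=0$ for $1\le j\le p$. Choose $\psi\in C^\infty(\mathbb R)$ with $\psi=0$ on $(-\infty,1]$ and $\psi=1$ on $[2,\infty)$. Set $M_0v:=v$ and, for $1\le i\le L$,
\[
 M_iv(x):=\int\varphi(s)\,v(x+\delta_is)\,ds,\qquad
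 \psi_i(x):=\psi\Big(\frac x{r_i}\Big)\psi\Big(\frac{1-x}{r_i}\Big).
\]
Since $\delta_i\le r_i$, the functions $M_iv$ and $M_{i-1}v$ are defined on the support of $\psi_i$. We let
\[
 F_\ell v:=v+\sum_{i=1}^\ell\psi_i\,(M_iv-M_{i-1}v),\qquad R_\ell:=I_\ell F_\ell .
\]

\begin{lemma}\label{lem:1d}
Let $0\le\ell\le L$, $0\le j\le k\le p+1$ and $v,\phi\in C^{p+1}[0,1]$. Then
\begin{align}
 \|v-F_\ell v\|_j&\le c\,\delta_\ell^{k-j}\|v\|_k,\label{eq:F1}\\
 \|(F_\ell v)'-F_\ell(v')\|_0&\le c\,\varepsilon_\ell\|v\|_{p+1},\label{eq:F2}\\
 \|F_\ell(\phi v)-\phi F_\ell v\|_0&\le c\,\varepsilon_\ell\|\phi\|_{C^{p+1}}\|v\|_p.\label{eq:F3}
\end{align}
If $v$ is admissible, we also have
\begin{equation}\label{eq:F4}
 \|F_\ell v-R_\ell v\|_j\le c\,h^{k-j}\|v\|_k .
\end{equation}
\end{lemma}

\begin{proof}
On $Z_0$, we have $F_\ell v=v$. Because $r_{i+1}\ge2r_i$, we have
\begin{equation}\label{eq:zone}
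 F_\ell v=(1-\psi_i)M_{i-1}v+\psi_iM_iv\qquad\text{on }Z_i,\quad1\le i\le\ell .
\end{equation}
Let $Z_i^+$ be the $\delta_i/2$-neighborhood of $Z_i$. By~\eqref{eq:scales}, these sets have bounded overlap. So, it suffices to estimate on $Z_i$ in terms of norms on $Z_i^+$. We note that $|\psi_i^{(j)}|\le cr_i^{-j}\le c\delta_i^{-j}$.

Let $M$ be $M_i$ or $M_{i-1}$. This operator commutes with differentiation and reproduces polynomials of degree $p$. Taylor's formula therefore gives
\begin{equation}\label{eq:M}
 |v-Mv|_{j,Z_i}\le c\,\delta_i^{k-j}|v|_{k,Z_i^+},\qquad0\le j\le k\le p+1.
\end{equation}
With~\eqref{eq:zone} and the Leibniz rule, this proves~\eqref{eq:F1}.

On $Z_i$, the function in~\eqref{eq:F2} is $\psi_i'(M_iv-M_{i-1}v)$. By~\eqref{eq:M}, its norm is at most $cr_i^{-1}\delta_i^{p+1}|v|_{p+1,Z_i^+}$. Since $r_i^{-1}\delta_i^{p+1}\le\varepsilon_i\le\varepsilon_\ell$, we obtain~\eqref{eq:F2}.

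For~\eqref{eq:F3}, we write
\[
 \big(M_i(\phi v)-\phi M_iv\big)(x)=\int\varphi(s)\,\big(\phi(x+\delta_is)-\phi(x)\big)\,v(x+\delta_is)\,ds
\]
and replace $v(x+\delta_is)$ by its Taylor polynomial of degree $p-1$ at $x$. The remainder has $L^2(Z_i)$-norm at most $c\delta_i^p|v|_{p,Z_i^+}$, and the factor in front of it is at most $\delta_i\|\phi\|_{C^1}$. In the term containing $(\delta_is)^n$, $0\le n<p$, we expand $\phi$ up to degree $p-n$. This produces monomials $s^m$ with $1\le m\le p$, whose integrals against $\varphi$ vanish, and a remainder bounded by $c\delta_i^{p+1}\|\phi\|_{C^{p+1}}|v^{(n)}(x)|$. Thus,
\[
 \|M_i(\phi v)-\phi M_iv\|_{0,Z_i}\le c\,\delta_i^{p+1}\|\phi\|_{C^{p+1}}\|v\|_{p,Z_i^+},
\]
and the same holds for $M_{i-1}$. As $\delta_i^{p+1}\le\varepsilon_\ell$, the estimate~\eqref{eq:F3} follows from~\eqref{eq:zone}.

Finally, let $v$ be admissible. Then so is $F_\ell v$. If $\wT$ meets $Z_0$ or $Z_1$, we have $|T|\le ch$. On these elements, we use~\eqref{eq:I} and the bound $\|F_\ell v\|_k\le c\|v\|_k$ from~\eqref{eq:F1}. For $i\ge2$, both operators in~\eqref{eq:zone} are convolutions. Differentiating their kernels, we get $|Mv|_{n,Z_i}\le c\delta_i^{k-n}|v|_{k,Z_i^+}$ for $k\le n\le q+1$. By~\eqref{eq:M}, the difference $M_iv-M_{i-1}v$ satisfies this bound for all $0\le n\le q+1$. Hence
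\[
 |F_\ell v|_{q+1,Z_i}\le c\,\delta_i^{k-q-1}|v|_{k,Z_i^+},\qquad i\ge2.
\]
On the remaining elements, we use~\eqref{eq:I} with order $q+1$. Their length is comparable to $h_i$ for every zone $Z_i$ that meets $\wT$. The choice of $q$ ensures that
\[
 h_i^{q+1-j}\delta_i^{k-q-1}=h_i^{k-j}\vartheta^{-i(q+1-k)}
 \le h_0^{k-j}\big(K^{p+1}\vartheta^{p-q}\big)^i\le h_0^{k-j},
\]
and summation over the elements proves~\eqref{eq:F4}.
\end{proof}

\subsection{Proof of the approximation properties}

Let $\mathbf I_\ell:=I_\ell\otimes I_\ell$ and $\mathbf R_\ell:=R_\ell\otimes R_\ell$. On vector fields, these operators act on the \emph{covariant} components, and thus map into $W_\ell$. We introduce the norms
\begin{align*}
 \|\bu\|_X&:=h^{-1}\|u_\parallel\|_0+\|u_\parallel\|_1+(1+th^{-2})\|u_3\|_0+t\|u_3\|_2+\beta^{1/2}\|\bu\|_0,\\
 \tn{\by}_\ell&:=\|\gamma(\by)\|_0+\|\by\|_\cB+\varepsilon_\ell\|\by\|_\cN .
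\end{align*}
From~\eqref{eq:equiv}, \eqref{eq:gammabound} and the definition of $\varepsilon_\ell$, we have
\begin{equation}\label{eq:AX}
 \|\bu\|_\cA\le c\,\|\bu\|_X\qquad\text{and}\qquad\tn{\by}_\ell\le\lambda^\ell\tn{\by}_0 .
\end{equation}
The first two lemmas deal with the passage between $V_h$ and $W_0$.

\begin{lemma}\label{lem:toW}
For $\bu\in V_h$ and $\by:=\mathbf I_0\bu$, we have
\[
 \|\bu-\by\|_X+\tn{\by}_0\le c\,\big(\|\bu\|_\cA+h^p\|\bu\|_0\big).
\]
\end{lemma}

\begin{proof}
Let $T$ be an element of the uniform grid on level $0$, and let $\Sigma$ be the union of those sides of $\wT$ that lie on hinged or clamped edges. Consider the pairs $(v,g)$ of a vector field $v\in H^1(\wT)^2$ and a symmetric matrix field $g\in H^p(\wT)^{2\times2}$ that both vanish on $\Sigma$. After scaling $\wT$ to unit size, the planar Korn inequality gives
\[
 \|v\|_{1,\wT}+\|g\|_{p,\wT}\le c\,\big(\|\nabla^sv-g\|_{0,\wT}+|g|_{p,\wT}+\|v\|_{0,\wT}+\|g\|_{0,\wT}\big).
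\]
So, the Peetre--Tartar lemma applies to the map $(v,g)\mapsto(\nabla^sv-g,\nabla^pg)$. If $(z,\nabla^sz)$ lies in its kernel, then $z$ is a polynomial of total degree at most $p$, by~\eqref{eq:second}. Moreover, $z=0$ and $\nabla^sz=0$ on $\Sigma$, which implies $\nabla z=0$ on $\Sigma$. Thus, $z$ is admissible.

We apply this to the pair $(u_\parallel,g(\bu))$. Up to scaling, there are only finitely many configurations of $\wT$ and $\Sigma$. We obtain an admissible polynomial $z$ of degree at most $p$ with
\[
 h^{-1}\|u_\parallel-z\|_{0,\wT}+|u_\parallel-z|_{1,\wT}\le c\,\big(\|\gamma(\bu)\|_{0,\wT}+h^p\|\bu\|_{p,\wT}\big).
\]
On $T$, we have $y_\parallel-z=\mathbf I_0(u_\parallel-z)$, so $|y_\parallel-z|_{j,T}\le ch^{-j}\|u_\parallel-z\|_{0,\wT}$. We use this for $j=0,1,p+1$ and sum over the elements to get
\[
 h^{-1}\|u_\parallel-y_\parallel\|_0+\|u_\parallel-y_\parallel\|_1+h^p|y_\parallel|_{p+1}
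 \le c\,\big(\|\gamma(\bu)\|_0+h^p\|\bu\|_p\big).
\]
Furthermore, \eqref{eq:BH} gives $\|u_i-y_i\|_j\le ch^{k-j}\|u_i\|_k$ for $0\le j\le k\le p$ and $i=1,2,3$. With $k=p$, this bounds $\|u_3-y_3\|_0$ and $h^p\|y_i\|_p$ by $ch^p\|\bu\|_p$. With $k=2$ and $k=0$, it bounds the terms of $\|\bu-\by\|_X$ that contain $t$ or $\beta$ by $c\|\bu\|_\cB$. Altogether,
\[
 \|\bu-\by\|_X+h^p\|\by\|_\cN\le c\,(\|\bu\|_\cA+h^p\|\bu\|_p).
\]
Since $\|\by\|_\cA\le\|\bu\|_\cA+c\|\bu-\by\|_X$, the claim follows from~\eqref{eq:equiv} and Theorem~\ref{thm:lock}.
\end{proof}

\begin{lemma}\label{lem:toV}
For $\by\in W_0$, we have $\|\by-\Pi\by\|_X\le c\,\tn{\by}_0$. Consequently,
\begin{equation}\label{eq:Albound}
 \|\by\|_{\cA_\ell}\le c\,\tn{\by}_\ell\qquad\forall\,\by\in W_\ell,\quad0\le\ell\le L .
\end{equation}
\end{lemma}

\begin{proof}
Let $\be:=\by-\Pi\by$. Fix an element $T$ of the grid of $V_h$, and let $\bar\ba_i$ be the value of $\ba_i$ at its center. Since $\Pi$ acts on the Cartesian components,
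\begin{equation}\label{eq:frozen}
 e_i=(I-\Pi)(\bar\ba_i\cdot\by)+(\ba_i-\bar\ba_i)\cdot\be .
\end{equation}
We have $|\ba_i-\bar\ba_i|\le ch$ on $\wT$. So, \eqref{eq:Pi} gives, for $0\le j\le2\le k\le p$,
\begin{equation}\label{eq:rest}
 h\|\be\|_{j,T}+\|(\ba_i-\bar\ba_i)\cdot\be\|_{j,T}\le c\,h^{k+1-j}\|\by\|_{k,\wT}.
\end{equation}

Consider a tangential component $\alpha\in\{1,2\}$. Let $z$ be the polynomial from~\eqref{eq:BH} for $y_3$ on $\wT$ with $k=p$, and let $\phi:=\bar\ba_\alpha\cdot\ba_3$. Then
\[
 \bar\ba_\alpha\cdot\by=\Big(\sum_{\sigma=1}^2(\bar\ba_\alpha\cdot\ba^\sigma)y_\sigma+\phi z\Big)+\phi\,(y_3-z).
\]
Both summands are admissible. The $H^{p+1}(\wT)$-norm of the first one is at most $c(\|y_\parallel\|_{p+1,\wT}+\|y_3\|_{p,\wT})$. Since $|\phi|\le ch$ on $\wT$, the $H^p(\wT)$-norm of the second one is at most $ch\|y_3\|_{p,\wT}$. We apply~\eqref{eq:Pi} to them with $k=p+1$ and $k=p$, respectively. Using~\eqref{eq:frozen} and~\eqref{eq:rest} with $k=p$, and summing over the elements, we obtain
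\[
 h^{-1}\|e_\parallel\|_0+\|e_\parallel\|_1+\|e_3\|_0\le c\,h^p\|\by\|_\cN .
\]

For the normal component, $|\bar\ba_3\cdot\ba^\sigma|\le ch$ for $\sigma=1,2$ gives
\[
 \|\bar\ba_3\cdot\by\|_{2,\wT}\le c\,(\|y_3\|_{2,\wT}+h\|y_\parallel\|_{2,\wT}+\|y_\parallel\|_{1,\wT}).
\]
We now use~\eqref{eq:frozen}, \eqref{eq:Pi} and~\eqref{eq:rest} with $k=2$, and the inverse inequalities for the splines $y_i$. This yields
\[
 h^{-2}\|e_3\|_0+\|e_3\|_2\le c\,(\|y_3\|_2+\|y_\parallel\|_1),\qquad
 \|\be\|_0\le c\,h^2\|\by\|_2\le c\,\|\by\|_0 .
\]
These estimates prove the first claim. By~\eqref{eq:AX} and~\eqref{eq:equiv}, it implies $\|\Pi\by\|_\cA\le c\tn{\by}_0$, and hence~\eqref{eq:Albound}.
\end{proof}

The next theorem shows that the coarse spaces lock no more than the added stiffness allows.

\begin{theorem}\label{thm:approx}
For $\by\in W_0$ and $0\le\ell\le L$, we have
\begin{align}
 \|y_i-\mathbf R_\ell y_i\|_j&\le c\,\delta_\ell^{k-j}\|y_i\|_k,\qquad0\le j\le k\le p+1,\quad i=1,2,3,\label{eq:Rapprox}\\
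 \tn{\mathbf R_\ell\by}_\ell&\le c\,\tn{\by}_\ell .\label{eq:Rstab}
\end{align}
\end{theorem}

\begin{proof}
Let $F:=F_\ell\otimes I$ and $R:=R_\ell\otimes I$ act in the first variable only. They commute with $\partial_2$, and the functions $\partial_2^ny_i(\cdot,x_2)$ are admissible. We apply~\eqref{eq:F1} and~\eqref{eq:F4} to these functions, with $k-n$ in place of $k$, and integrate over $x_2$. This gives
\begin{equation}\label{eq:onedir}
 \|y_i-Fy_i\|_j\le c\,\delta_\ell^{k-j}\|y_i\|_k,\qquad
 \|Fy_i-Ry_i\|_j\le c\,h^{k-j}\|y_i\|_k .
\end{equation}
So, \eqref{eq:Rapprox} holds for $R$. The case $j=k$ shows that $R$ is bounded in $\|\cdot\|_\cB$ and in $\|\cdot\|_\cN$.

By~\eqref{eq:gamma}, each entry of $\gamma(F\by)-F\gamma(\by)$ is a linear combination of the commutators $\partial_1Fy_\alpha-F\partial_1y_\alpha$ with $\alpha\in\{1,2\}$, and $\phi Fy_i-F(\phi y_i)$ with $\phi\in\{\Gamma^\mu_{\alpha\sigma},b_{\alpha\sigma}\}$. From~\eqref{eq:F2}, \eqref{eq:F3} and the $L^2$-stability of $F_\ell$, we get
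\[
 \|\gamma(F\by)\|_0\le c\,\big(\|\gamma(\by)\|_0+\varepsilon_\ell\|\by\|_\cN\big).
\]
Moreover, \eqref{eq:gammabound} and~\eqref{eq:onedir} give $\|\gamma(F\by-R\by)\|_0\le ch^p\|\by\|_\cN$. As $h^p\le\varepsilon_\ell$, also~\eqref{eq:Rstab} holds for $R$.

The same arguments apply to $R':=I\otimes R_\ell$. Both $R$ and $R'$ map $W_0$ into itself. The claims now follow from $\mathbf R_\ell=RR'$ and $I-\mathbf R_\ell=(I-R')+(I-R)R'$.
\end{proof}

\section{The smoothers and the overall convergence results}\label{sec:smooth}

On each level $-1\le\ell<L$, we use a damped additive Schwarz smoother for a splitting $W_\ell=\sum_mW_{\ell,m}$, where each subspace is spanned by a set of basis functions. With the embeddings $J_m:W_{\ell,m}\to W_\ell$, it is given by
\[
 D_\ell^{-1}:=\frac1{n_c}\sum_mJ_m(J_m^T\cA_\ell J_m)^{-1}J_m^T .
\]
Here, $n_c$ is the largest number of subspaces that are coupled by $\cA_\ell$ with a given one, including itself. For the splittings below, $n_c\le c$. The standard identity for additive Schwarz methods, cf.~\cite{XZ}, reads
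\begin{equation}\label{eq:schwarz}
 \|\bv\|_{D_\ell}^2=n_c\min\Big\{\sum_m\|\bv^m\|_{\cA_\ell}^2:\ \bv=\sum_m\bv^m,\ \bv^m\in W_{\ell,m}\Big\}.
\end{equation}
Together with the Cauchy--Schwarz inequality, it shows that $\cA_\ell\le D_\ell$, as required in Section~\ref{sec:mg}.

\subsection{Block Jacobi smoother for the original problem}

On level $-1$, each subspace consists of the three unknowns of one control point, so $W_{-1,m}:=\{\mathbf cB_m/w:\mathbf c\in\mathbb R^3\}$.

\begin{lemma}\label{lem:jacobi}
All $\bv\in V_h$ satisfy $\|\bv\|_{D_{-1}}\le c\,\|\bv\|_X$.
\end{lemma}

\begin{proof}
Let $\bv=\sum_m\mathbf c_mB_m/w$ and $s:=1+th^{-2}$, so that $sh^2\le2$. Fix an element $T$ and a B-spline $B_m$ that does not vanish on it. Let $\bar\ba_i$ be the value of $\ba_i$ at the center of $T$, and let $\bar c_i:=\bar\ba_i\cdot\mathbf c_m$. For $j\le2$, we have
\[
 \|\ba_i\cdot\mathbf c_mB_m/w\|_{j,T}\le c\,h^{1-j}\big(|\bar c_i|+h|\mathbf c_m|\big).
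\]
So, the contribution of $T$ to $\|\mathbf c_mB_m/w\|_X$ is at most
\[
 c\,\big(|\bar c_1|+|\bar c_2|+sh|\bar c_3|+\beta^{1/2}h|\mathbf c_m|\big).
\]
The local stability of the B-spline basis gives $h|\bar c_i|\le c\|\bar\ba_i\cdot\bv\|_{0,T}\le c(\|v_i\|_{0,T}+h\|\bv\|_{0,T})$. Using $sh\le2/h$, we can bound the above contribution by
\[
 c\,\big(h^{-1}\|v_\parallel\|_{0,T}+s\|v_3\|_{0,T}+\beta^{1/2}\|\bv\|_{0,T}\big).
\]
We sum the squares over $m$ and $T$, and conclude with~\eqref{eq:AX} and~\eqref{eq:schwarz}.
\end{proof}

\subsection{Overlapping Schwarz smoother for the coarse levels}

For $0\le\ell<L$ and $m\in\mathbb Z^2$, let $W_{\ell,m}$ be spanned by those basis functions of $W_\ell$ whose support meets the square $r_\ell\,(m+(-1,1)^2)$. We discard the subspaces that are trivial. The supports of the basis functions have diameter at most $ch_\ell\le cr_\ell$, and $\Pi$ enlarges supports by at most $ch$. Hence $n_c\le c$.

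\begin{lemma}\label{lem:schwarz}
For $\by\in W_0$ and $0\le\ell<L$, we have
$\|(\mathbf R_\ell-\mathbf R_{\ell+1})\by\|_{D_\ell}\le c\,\tn{\by}_\ell$.
\end{lemma}

\begin{proof}
Let $\bz:=(\mathbf R_\ell-\mathbf R_{\ell+1})\by\in W_\ell$, and write $\delta=\delta_\ell$, $r=r_\ell$. Theorem~\ref{thm:approx} gives
\begin{equation}\label{eq:z}
 \tn{\bz}_\ell\le c\,\tn{\by}_\ell,\qquad\|z_i\|_j\le c\,\delta^{k-j}\|y_i\|_k\quad(0\le j\le k\le p+1).
\end{equation}
Take a smooth partition of unity $(\zeta_m)$ subordinate to the squares, with $|\nabla^j\zeta_m|\le cr^{-j}$. Then $\bz^m:=\mathbf I_\ell(\zeta_m\bz)$ belongs to $W_{\ell,m}$, and $\sum_m\bz^m=\bz$.

Let $T$ be an element on level $\ell$. It may be anisotropic. However, using~\eqref{eq:I} with $j=k$ in each of the two directions, we get
\[
 \|\partial^\kappa\mathbf I_\ell v\|_{0,T}\le c\,\|\partial^\kappa v\|_{0,\wT},\qquad|\kappa|\le p+1,
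\]
for admissible $v\in C^{p+1}(\overline\Omega)$, regardless of the aspect ratio. Only a bounded number of the functions $\zeta_m$ are nonzero on $\wT$. For such an $m$, let $\bar\zeta$ be the value of $\zeta_m$ at the center of $T$. Since $\mathbf I_\ell\bz=\bz$, we have
\[
 \bz^m=\bar\zeta\,\bz+\mathbf d^{m,T}\quad\text{on }T,\qquad
 \mathbf d^{m,T}:=\mathbf I_\ell\big((\zeta_m-\bar\zeta)\bz\big).
\]
On $\wT$, we have $|\zeta_m-\bar\zeta|\le ch_\ell/r\le c\delta/r$. As $\delta\le r$, the Leibniz rule yields
\[
 \|d_i^{m,T}\|_{j,T}\le c\,\frac\delta r\sum_{n=0}^j\delta^{n-j}\|z_i\|_{n,\wT}.
\]
Summing the squares and using~\eqref{eq:z}, we obtain
\begin{equation}\label{eq:d}
 \Big(\sum_{m,T}\|d_i^{m,T}\|_{j,T}^2\Big)^{1/2}\le c\,\frac\delta r\,\delta^{k-j}\|y_i\|_k,\qquad0\le j\le k\le p+1.
\end{equation}
We take $(j,k)=(1,p+1)$ for the tangential components and $(j,k)=(0,p)$ for the normal component. By~\eqref{eq:gammabound} and~\eqref{eq:scales},
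\[
 \Big(\sum_{m,T}\|\gamma(\mathbf d^{m,T})\|_{0,T}^2\Big)^{1/2}
 \le c\,\frac{\delta^{p+1}}r\,\|\by\|_\cN\le c\,\varepsilon_\ell\|\by\|_\cN .
\]
The case $j=k$ of~\eqref{eq:d} bounds the contributions of the fields $\mathbf d^{m,T}$ to the $\cB$-norm and the $\cN$-norm by $c\|\by\|_\cB$ and $c\|\by\|_\cN$, respectively. Since $\bar\zeta$ is constant on $T$, the terms $\bar\zeta\bz$ contribute at most $c\tn{\bz}_\ell$. Thus $\sum_m\tn{\bz^m}_\ell^2\le c\tn{\by}_\ell^2$. The claim follows from~\eqref{eq:Albound} and~\eqref{eq:schwarz}.
\end{proof}

\subsection{The overall convergence results}

\begin{theorem}\label{thm:main}
Let the shell and the discretization satisfy the assumptions of Section~\ref{sec:model}, including~\eqref{eq:noplanar}. Then Algorithm~\ref{algo} with the smoothers of this section satisfies
\[
 \|\bu\|_\cA^2\le\|\bu\|_{E^{-1}}^2\le c\,\big(\|\bu\|_\cA^2+h^{2p}\|\bu\|_0^2\big)\quad\forall\,\bu\in V_h,
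\]
for all grid sizes $h$, all $t\in(0,1]$ and all $\beta\ge0$.
\end{theorem}

\begin{proof}
Let $\by:=\mathbf I_0\bu$ and $U:=\|\bu\|_\cA+h^p\|\bu\|_0$. We apply Theorem~\ref{thm:abstract} with $v_{-1}:=\bu$ and $v_\ell:=\mathbf R_\ell\by$ for $\ell\ge0$. Note that $v_0=\by$. Lemmas~\ref{lem:jacobi}, \ref{lem:toW} and~\ref{lem:toV} give
\[
 \|v_{-1}-P_{-1}v_0\|_{D_{-1}}\le c\,\big(\|\bu-\by\|_X+\|\by-\Pi\by\|_X\big)\le c\,U .
\]
By~\eqref{eq:AX} and Lemma~\ref{lem:toW}, we have $\tn{\by}_\ell\le c\lambda^\ell U$. So, \eqref{eq:Albound}, Theorem~\ref{thm:approx} and Lemma~\ref{lem:schwarz} show that
\[
 \|v_\ell\|_{\cA_\ell}\le c\,\lambda^\ell U\quad(0\le\ell\le L),\qquad
 \|v_{\ell-1}-v_\ell\|_{D_{\ell-1}}\le c\,\lambda^\ell U\quad(1\le\ell\le L).
\]
Since $\nu\ge3$, we have $\lambda^2=\nu^2-\nu+\frac14<\nu^2-1$. Therefore,
\[
 \|\bu\|_{E^{-1}}^2\le c\,U^2\sum_{\ell=0}^\infty\Big(\frac{\lambda^2}{\nu^2-1}\Big)^\ell\le c\,U^2 .\qedhere
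\]
\end{proof}

\begin{corollary}\label{cor:main}
Under the assumptions of Theorem~\ref{thm:main}, the following holds.
\begin{enumerate}
\item[(a)] If $t^2+\beta\ge h^{2p}$, or if the shell is inhibited, then the multigrid iteration converges with
\[
 \|I-E\cA\|_\cA\le1-c^{-1}.
\]
\item[(b)] In every case, the spectrum of $E\cA$ lies in $[c^{-1}t^2,1]$, and at most $n_0$ eigenvalues are smaller than $c^{-1}$. The conjugate gradient method with preconditioner $E$ reduces the energy norm of the error by a factor $\eta\in(0,\frac12]$ within $c\log(1/(t\eta))$ steps.
\end{enumerate}
\end{corollary}

\begin{proof}
The eigenvalues of $E\cA$ are the min-max values of the quotient $\|\bu\|_\cA^2/\|\bu\|_{E^{-1}}^2$. By~\eqref{eq:equiv}, we have $(t^2+\beta)\|\bu\|_0^2\le c\|\bu\|_\cA^2$. By Corollary~\ref{cor:lock}, we have $h^{2p}\|\bu\|_0^2\le c\|\bu\|_\cA^2$ on $V_h'$. Inserting these bounds into Theorem~\ref{thm:main} proves~(a) and the statements on the spectrum in~(b).

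Let $\mu_1,\ldots,\mu_n$, with $n\le n_0$, be the eigenvalues below $c^{-1}$. The polynomial $(1-x)^k\prod_{i=1}^n(1-x/\mu_i)$ equals one at $x=0$. On the spectrum, its modulus is at most $(1-c^{-1})^k(ct^{-2})^{n_0}$. The bound on the number of steps follows from the minimization property of the conjugate gradient method.
\end{proof}

\section{Computational complexity}\label{sec:cost}

We count operations in exact arithmetic. We assume that the sparse matrix $\cA$ is given, and that $w$ and $\nabla\mathbf G$ can be evaluated at unit cost. Let $\omega\in(2,3]$ be such that two $n\times n$ matrices can be multiplied with $O(n^\omega)$ operations. Ordinary arithmetic has $\omega=3$. One can also take $\omega=2.81$ by~\cite{Strassen}, or $\omega=2.38$ by~\cite{CW}.

The local problems and the problem on level $L$ are solved by nested dissection~\cite{George,LRT}. Consider a symmetric positive definite matrix on a rectangular index grid with at most $n$ nodes per direction, a bounded number of unknowns per node and a stencil of bounded width. At depth $j$, the dissection handles $O(4^j)$ dense blocks of order $O(2^{-j}n)$. So, a block factorization costs $O(n^\omega)$ operations, and each subsequent solve costs $O(n^2\log(2n))$ operations.

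\begin{theorem}\label{thm:cost}
For every $p\ge2$ and every $K$, one application of $E$ costs at most $cN$ operations. The cost of the setup is bounded as follows.
\begin{enumerate}
\item[(a)] For $p\in\{2,3\}$, $K=2$ and $\omega=3$, it is at most $cN$.
\item[(b)] If $(p-2)(\omega-2)<2$, there is a $K$, depending only on $p$ and $\omega$, for which it is at most $cN$. This covers $p\le4$ for $\omega=2.81$, and $p\le7$ for $\omega=2.38$.
\item[(c)] For any $p$ and any $\kappa>\frac\omega2\,\frac{p-2}{p-1}$, there is a $K$, depending only on $p$, $\omega$ and $\kappa$, for which it is at most $c(N+N^\kappa)$.
\end{enumerate}
Here, $c$ may also depend on $\omega$ and $\kappa$.
\end{theorem}

\begin{proof}
We may assume $N\ge1$, so that $N$ is comparable to $h^{-2}$. An interval of length $2r_\ell$ meets the supports of at most
\[
 c\,\Big(\frac{r_\ell}{h_\ell}+\sum_{i<\ell}\frac{r_{i+1}}{h_i}\Big)\le c\,\Theta^\ell
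\]
B-splines of $S_\ell$. So, level $\ell\ge0$ has at most $cr_\ell^{-2}\le cN(K\Theta)^{-2\ell}$ local problems, each with at most $c\Theta^\ell$ nodes per direction. Since $r_L\ge c^{-1}$, this also describes the global problem on level $L$. In particular, $\dim W_\ell\le cNK^{-2\ell}$.

All knot spans of $S_\ell$ have length at least $h$, and $\Pi$ enlarges supports by at most $ch$. Thus, the stencil of $\cA_\ell$ has bounded width. The prolongations have a bounded number of nonzero entries per row and column. The two matrices in~\eqref{eq:Al} can therefore be computed on level $0$, and then coarsened by Galerkin products, with $cN$ operations in total.

One application of $E$ visits level $\ell\ge0$ exactly $\nu^{\ell+1}$ times. Apart from the recursive calls, a visit costs at most $c(\ell+1)NK^{-2\ell}$ operations. Since $\nu<K^2$, the sum over all levels is at most $cN$.

The factorizations cost at most
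\begin{equation}\label{eq:setup}
 c\sum_{\ell=0}^LN(K\Theta)^{-2\ell}\Theta^{\omega\ell}
 =cN\sum_{\ell=0}^L\Big(\frac{\Theta^{\omega-2}}{K^2}\Big)^\ell
\end{equation}
operations. This is at most $cN$ if $\Theta^{\omega-2}<K^2$. For $K=2$ and $p\le3$, we have $\Theta\le(21/20)^4\cdot16/5<4$, which proves~(a).

In general, let $\kappa_K:=\omega\log\Theta/(2\log(K\Theta))$. The condition $\Theta^{\omega-2}<K^2$ is equivalent to $\kappa_K<1$. If it fails, the last term of~\eqref{eq:setup} is the largest one. Since $(K\Theta)^{2L}$ is comparable to $N$, the expression~\eqref{eq:setup} is then at most $cN^{\kappa_K}\log(2N)$. As $K\to\infty$, we have $\log\Theta/\log K\to p-2$, and hence $\kappa_K\to\frac\omega2\frac{p-2}{p-1}$. This proves~(c). The limit is less than one if and only if $(p-2)(\omega-2)<2$, which proves~(b).
\end{proof}

Combining Theorem~\ref{thm:cost} with Corollary~\ref{cor:main}, we obtain the total cost.

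\begin{corollary}
Let the assumptions of Section~\ref{sec:model} hold. Let $p\le3$, or let $p\le7$ and use fast matrix multiplication. Then, for all $h$, $t\in(0,1]$ and $\beta\ge0$, the system~\eqref{eq:system} can be solved with relative error $\eta\le\frac12$ in the energy norm using
\[
 c\,N\log\frac1{t\eta}
\]
operations, including the setup. If $t^2+\beta\ge h^{2p}$, or if the shell is inhibited, then $cN\log(1/\eta)$ operations suffice.
\end{corollary}

\begin{remark}
These results are asymptotic. The parameters, in particular the degree $q$, were chosen to keep the proofs short, and the resulting constants are large. We have not carried out numerical experiments. We do not obtain a linear setup cost for $p\ge8$, nor, with ordinary elimination, for $p\ge4$. In the latter case, Theorem~\ref{thm:cost}(c) gives any exponent above $1$ for $p=4$ and above $9/8$ for $p=5$.
\end{remark}

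\end{document}
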